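\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\vec}{\mathbf}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ah}{\widehat{\mathbf{A}}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pipelined conjugate gradients that predict\\ and never recompute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pipelined predict-and-recompute conjugate gradient variants keep the error in the Lanczos recurrence local by performing a second matrix-vector product in every iteration. We show that a better prediction can replace this recomputation, provided the method is run on a slightly larger system. Given a bound on the norm of the matrix and an iteration limit $N$, we append a known tridiagonal block whose eigenvalues lie in a band of width $4\delta$. The appended coordinates predict the next Lanczos coefficient without communication, accurately enough that old rounding errors decay. The resulting variant overlaps one product with two inner products. If $\epsilon$ is the accuracy of these kernels and $N^6\epsilon/\delta^2$ is small, then the errors in its three-term recurrence, normalization and local orthogonality are $O(\epsilon)$, with an absolute constant. If $N^{3/2}\kappa\epsilon$ is also small, where $\kappa$ is the condition number, the true residual satisfies Greenbaum's minimax bound, after an explicit delay, down to a backward error $O(N^2\epsilon)$. For $\delta=\epsilon^{1/4}$ and spectral enclosures with capacity bounded below, the delay is a fraction $O(1/\log(1/\epsilon))$ of the iterations, plus a constant. We extend the construction to every fixed pipeline depth, under a stronger condition on the precision and assuming that the work on scalars and appended coordinates is exact. The analysis is for the unpreconditioned method.
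\end{abstract}

\noindent\textbf{Key words.} Conjugate gradient, Lanczos algorithm, pipelining, rounding error analysis

\noindent\textbf{AMS subject classifications.} 65F10, 65G50, 65Y05

\section{Introduction and background}

The conjugate gradient method (CG) solves $\vec A\vec x=\vec b$, for a symmetric positive definite $\vec A\in\mathbb R^{n\times n}$, with one matrix-vector product and two inner products per iteration. In the implementation of Hestenes and Stiefel \cite{HS} (HS-CG), each of these operations waits for the previous one. On a parallel machine the global reductions needed for the inner products can dominate the cost. Pipelined variants, such as that of Ghysels and Vanroose \cite{GV} (GV-CG), let the product and the reduction run at the same time. To do so they update the image of the current vector under $\vec A$ by a recurrence.

This recurrence changes the numerical behavior. The finite precision theory of Paige \cite{Paige76} and Greenbaum \cite{Greenbaum} requires computed vectors which nearly satisfy the three-term Lanczos recurrence and are nearly orthogonal to their neighbors. Greenbaum, Liu and Chen \cite{GLC} show that the error in the recurrence for GV-CG involves all earlier iterations, and they find that its size is correlated with delayed convergence. Residual replacement \cite{CYAGV} and the reorganized recurrences of Cools, Cornelis and Vanroose \cite{CCV} improve the final accuracy of pipelined variants. The latter paper studies how local errors propagate, but does not give a stability analysis with bounds on those errors.

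Chen and Carson \cite{CC}, extending an idea of Meurant \cite{Meurant}, treat a recursively updated quantity as a prediction and later overwrite it with a directly computed value. Their variant pipe-PR-CG needs two products and four inner products per iteration. In return, the error in its Lanczos recurrence involves only the last few iterations. Their expression for this error contains ratios of successive residual norms, which they leave unbounded.

In this paper we ask whether the prediction can be made so good that nothing needs to be recomputed. The quantity to predict turns out to be a single scalar, the next diagonal Lanczos coefficient $\alpha_k$. If the prediction misses by $\sigma_k$, the errors inherited from earlier iterations are multiplied by $\sigma_k/\beta_{k+1}$, where $\beta_{k+1}$ is the next off-diagonal coefficient. So we must predict $\alpha_k$ to within a fraction of $\beta_{k+1}$, which is itself unknown and may be tiny.

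We achieve this by appending to $\vec A$ a small known matrix whose eigenvalues lie in a narrow band. The closest precedent we know is in spectral theory. Remling's Oracle Theorem \cite{Remling} states that a known set of absolutely continuous spectrum makes the coefficients of a Jacobi matrix eventually predictable from their predecessors. That theorem is asymptotic and is proved by compactness. Here we need an explicit predictor which works from the first step, has error relative to $\beta_{k+1}$, and tolerates rounding errors and loss of orthogonality.

We prove three results. First, for a number of iterations up to a fixed power of the inverse precision, the new variant satisfies Paige's local error bounds (Theorem~\ref{thm:local}). The constant does not depend on the iteration, the condition number, the residual history, or the width of the band. We are not aware of such a bound for another pipelined variant, with one product or with two. Second, since the band can be very narrow at no cost in accuracy, it has little effect on the convergence bound. We recover Greenbaum's bound, which is sensitive to the whole distribution of the eigenvalues, after an explicit delay and down to a small backward error (Theorem~\ref{thm:conv}). For HS-CG, backward error bounds without assumptions on the updated residual were recently proved by Bake, Carson and Ma \cite{BCM}. Third, the local bounds hold at any fixed pipeline depth, if the precision is high enough and the work not involving vectors of length $n$ is exact (Theorem~\ref{thm:deep}).

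Table~\ref{tab:costs} compares costs. Unlike the variants in \cite{CC}, ours needs a bound on $\|\vec A\|$, and it is mathematically equivalent to CG for the enlarged system rather than the original one. The results are theoretical, and we report no experiments.

\begin{table}[t]\centering
\begin{tabular}{lcccc}\toprule
variant & stored vectors & products & inner products & time\\\midrule
HS-CG & 4 & 1 & 2 & $2\,\mathrm C_{\rm gr}+\mathrm T_{\rm mv}$\\
GV-CG & 7 & 1 & 2 & $\max(\mathrm C_{\rm gr},\mathrm T_{\rm mv})$\\
pipe-PR-CG & 6 & 2 & 4 & $\max(\mathrm C_{\rm gr},\mathrm T_{\rm 2mv})$\\
pipe-B-CG (new) & 6 & 1 & 2 & $\max(\mathrm C_{\rm gr},\mathrm T_{\rm mv})$\\\bottomrule
\end{tabular}
\caption{Costs per iteration without preconditioning. $\mathrm C_{\rm gr}$ is the time of a global reduction. $\mathrm T_{\rm mv}$ and $\mathrm T_{\rm 2mv}$ are the times of one product and of two simultaneous products, including communication. The new variant also needs $O(k)$ scalar operations on each processor in iteration $k$.}
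\label{tab:costs}
\end{table}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, indices start at zero, and $\e_j$ is a coordinate vector. We scale the problem so that $\|\vec A\|\le1$ and $\|\vec b\|=1$, start from $\vec x_0=\vec 0$, and write $\vec x_*=\vec A^{-1}\vec b$. We put $\kappa=\|\vec A^{-1}\|$, which is the condition number measured with the available bound on the norm. The letters $c$ and $C$ denote small and large positive constants. These, and the constants in $O(\cdot)$, are absolute, except in Section~\ref{sec:deep}, where they may depend on the depth.

\section{Derivation of a new variant}

We first give a pipelined Lanczos recurrence which accepts any prediction of $\alpha_k$. We then construct a good prediction.

\subsection{A pipelined recurrence with a predicted coefficient}

The Lanczos vectors of a symmetric matrix $\Ah$ satisfy
\begin{equation}\label{eq:lanczos}
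\Ah\q_k=\beta_{k+1}\q_{k+1}+\alpha_k\q_k+\beta_k\q_{k-1},\qquad \beta_0=0 .
\end{equation}
Suppose we hold $\q_{k-1}$, $\q_k$, $\vec w_k=\Ah\q_k$ and a prediction $\alpha_k'$. Let
\[
\vec t_k=\vec w_k-\alpha_k'\q_k-\beta_k\q_{k-1}.
\]
The quantities $\vec z_k=\Ah\vec t_k$, $\sigma_k=\ip{\q_k}{\vec t_k}$ and $\gamma_k=\ip{\vec t_k}{\vec t_k}$ can be computed simultaneously. They give $\alpha_k=\alpha_k'+\sigma_k$ and
\[
\beta_{k+1}=\sqrt{\gamma_k-\sigma_k^2},\qquad
\q_{k+1}=\frac{\vec t_k-\sigma_k\q_k}{\beta_{k+1}},\qquad
\vec w_{k+1}=\frac{\vec z_k-\sigma_k\vec w_k}{\beta_{k+1}} .
\]
Multiplying an unfinished vector and correcting the product afterwards is a known device. It appears in delayed reorthogonalization \cite{HRT} and, with fixed shifts, in pipelined GMRES \cite{GAMV}.

In exact arithmetic the choice of $\alpha_k'$ is irrelevant. If $\vec w_k$ is inaccurate, however, then
\begin{equation}\label{eq:gap}
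\vec w_{k+1}-\Ah\q_{k+1}=-\frac{\sigma_k}{\beta_{k+1}}\,(\vec w_k-\Ah\q_k).
\end{equation}
Recomputation resets this gap. We will instead make it contract.

\subsection{Predicting from a narrow band}\label{sec:predict}

Let $N\ge1$ be the iteration limit, $d=N+2$, and $0<\delta\le1/8$. Let $\vec X$ be the $d\times d$ matrix with ones on its first sub- and superdiagonal and zeros elsewhere. For a weight $0<\omega\le1/(64\sqrt d)$, define
\begin{equation}\label{eq:augment}
\vec D=2\vec I+\delta\vec X,\qquad
\Ah=\begin{bmatrix}\vec A&\\&\vec D\end{bmatrix},\qquad
\q_0=\begin{bmatrix}\omega\,\vec b\\ \sqrt{1-\omega^2}\,\e_0\end{bmatrix}.
\end{equation}
The eigenvalues of $\vec D$ lie in the \emph{band} $[2-2\delta,2+2\delta]$, and $\|\Ah\|\le9/4$. We split $\q_k$ into its first $n$ entries $\vec u_k$ and its \emph{band part} $\g_k\in\mathbb R^d$. Every processor keeps a copy of all band parts.

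Write $\q_k=P_k(\Ah)\q_0$, where $P_k$ is the $k$th Lanczos polynomial, and consider
\[
\pi(x)=P_k(x)+\frac43\,\frac{P_k(x)-P_k(2)}{x-2}
=\frac{x-2/3}{x-2}\,P_k(x)-\frac43\,\frac{P_k(2)}{x-2}.
\]
The first expression shows that $\pi-P_k$ has degree less than $k$. So $\pi(\Ah)\q_0$ has inner product $1$ with $\q_k$ and $0$ with $\q_{k+1}$. The second expression shows that the first $n$ entries of $\pi(\Ah)\q_0$ have norm at most about $1/3$. Indeed, the factor in front of $P_k(x)$ is at most $1/3$ in magnitude on $[0,1]$, and the last term is damped by $\omega$. The band part $\vec h_k$ of $\pi(\Ah)\q_0$ therefore accounts for most of both inner products. Taking the inner product of $\vec h_k$ with the band part of \eqref{eq:lanczos} gives
\begin{equation}\label{eq:predictor}
\alpha_k':=\frac{\ip{\vec h_k}{\vec D\g_k-\beta_k\g_{k-1}}}{\ip{\vec h_k}{\g_k}}
=\alpha_k+\beta_{k+1}\frac{\ip{\vec h_k}{\g_{k+1}}}{\ip{\vec h_k}{\g_k}} .
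\end{equation}
This prediction needs no communication, and its error is a fraction of $\beta_{k+1}$.

The entries of $\g_k$ are Chebyshev coefficients of $P_k$ on the band, up to a common factor. Dividing by $x-2$ is therefore a back substitution:
\[
\vec h_k=\g_k+\frac{4}{3\delta}\vec L\g_k,\qquad
(\vec L\g)_i=g_{i+1}-g_{i+3}+g_{i+5}-\cdots .
\]
We obtain the CG iterates from the Lanczos data in the usual way \cite[Section 6.7.1]{Saad}, and keep only their first $n$ entries. This gives Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Pipelined conjugate gradient with band prediction (pipe-B-CG)}\label{alg:main}
\begin{algorithmic}[1]
\State $\omega=1/(64\sqrt d)$,\quad $\q_0$ as in \eqref{eq:augment},\quad $\vec w_0=\Ah\q_0$
\State $\q_{-1}=\vec 0$,\quad $\vec p_{-1}=\vec x_0=\vec 0$,\quad $\beta_0=l_0=0$,\quad $\zeta_0=1/\omega$
\For{$k=0,1,\dots,N-1$}
\State $\vec h_k=\g_k+\frac4{3\delta}\vec L\g_k$,\quad
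 $\alpha_k'=\ip{\vec h_k}{\vec D\g_k-\beta_k\g_{k-1}}/\ip{\vec h_k}{\g_k}$\label{line:first}
\State $\vec t_k=\vec w_k-\alpha_k'\q_k-\beta_k\q_{k-1}$
\State $\vec z_k=\Ah\vec t_k$,\quad $\sigma_k=\ip{\q_k}{\vec t_k}$,\quad $\gamma_k=\ip{\vec t_k}{\vec t_k}$\label{line:comm}
\State $\alpha_k=\alpha_k'+\sigma_k$,\quad $\beta_{k+1}=(\gamma_k-\sigma_k^2)^{1/2}$
\State $\q_{k+1}=(\vec t_k-\sigma_k\q_k)/\beta_{k+1}$,\quad $\vec w_{k+1}=(\vec z_k-\sigma_k\vec w_k)/\beta_{k+1}$\label{line:last}
\State $\mu_k=\alpha_k-l_k\beta_k$,\quad $l_{k+1}=\beta_{k+1}/\mu_k$,\quad $\zeta_{k+1}=-l_{k+1}\zeta_k$\label{line:pivot}
\State $\vec p_k=\vec u_k-l_k\vec p_{k-1}$,\quad $\vec x_{k+1}=\vec x_k+(\zeta_k/\mu_k)\vec p_k$\label{line:x}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Implementation}

Only line~\ref{line:comm} communicates, and its three operations are independent. The vector $\vec t_k$ can overwrite $\q_{k-1}$ and then be overwritten by $\q_{k+1}$, so six long vectors suffice. We evaluate $\vec y=\vec L\g$ by the recurrence $y_i=g_{i+1}-y_{i+2}$. The vector $\g_k$ vanishes beyond coordinate $k$, also in floating point arithmetic, so the band work in iteration $k$ is $O(k)$.

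\section{Rounding error analysis}\label{sec:analysis}

We use the standard model of floating point arithmetic, without overflow or underflow. We choose $\epsilon$ so that each scalar operation, including the square root, has relative error at most $\epsilon$, and
\[
\|\mathrm{fl}(\vec A\vec v)-\vec A\vec v\|\le\epsilon\|\vec v\|,\qquad
|\mathrm{fl}(\ip{\vec v}{\vec y})-\ip{\vec v}{\vec y}|\le\epsilon\|\vec v\|\|\vec y\| .
\]
Thus $\epsilon$ is the unit roundoff times the usual dimensional factors. No higher order terms are dropped. The error in the Lanczos recurrence is
\[
\vec f_k=\Ah\q_k-\beta_{k+1}\q_{k+1}-\alpha_k\q_k-\beta_k\q_{k-1}.
\]

The derivation in Section~\ref{sec:predict} used the orthogonality of all the Lanczos vectors, which is lost in finite precision. We first show that local orthogonality is enough to make the prediction accurate. We then show that an accurate prediction preserves the local error bounds for one more iteration.

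\subsection{Accuracy of the prediction}

A \emph{Lanczos sequence with tolerance $\epsilon_1>0$} consists of unit vectors $\q_0,\dots,\q_m\in\mathbb R^{n+d}$, with $m\le N$, and numbers $\alpha_j$ and $\beta_{j+1}>0$ such that
\[
\|\vec f_j\|\le\epsilon_1,\qquad \beta_{j+1}|\ip{\q_j}{\q_{j+1}}|\le\epsilon_1\qquad(0\le j<m).
\]
We also require that $\|\vec u_0\|\le1.1\,\omega$ and that $\g_j$ vanishes beyond coordinate $j$. Put
\[
\eta=10N^{3/2}\epsilon_1,\qquad \Lambda=2d^2/\delta .
\]

Any such sequence has an \emph{exact continuation} to $m=N$. To obtain it, set $\alpha_j=\ip{\q_j}{\Ah\q_j-\beta_j\q_{j-1}}$ and define $\beta_{j+1}$ and $\q_{j+1}$ by \eqref{eq:lanczos}. If this gives $\beta_{j+1}=0$, take instead $\beta_{j+1}=\epsilon_1$, and let $\q_{j+1}$ be band coordinate vector number $j+1$. Lemma~\ref{lem:oracle} will show that this exception never occurs when $\eta\Lambda\le1/2$.

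We work in the direct sum $\mathcal H$ of $N+1$ copies of $\mathbb R^{n+d}$, and identify $\mathbb R^{n+d}$ with copy $0$. Matrices such as $\Ah$, $\vec A$, $\vec D$ and $\vec L$ act on each copy separately. The following lemma is a form of the dilation of Chen \cite{Chen26}, which is related to Paige's augmentation \cite{Paige09}. Appendix~\ref{app:model} proves the version we need.

\begin{lemma}\label{lem:model}
For a Lanczos sequence with $m=N$ there are orthonormal vectors $\vec v_0,\dots,\vec v_N\in\mathcal H$, with $\vec v_0=\q_0$, such that the component of $\vec v_j$ in each copy lies in $\operatorname{span}(\q_0,\dots,\q_j)$, and the matrix $\vec F'$ with columns
\[
\Ah\vec v_j-\beta_{j+1}\vec v_{j+1}-\alpha_j\vec v_j-\beta_j\vec v_{j-1}\qquad(0\le j<N)
\]
satisfies $\|\vec F'\|_F\le\eta$. In particular, $|\alpha_j|$ and $\beta_{j+1}$ are at most $9/4+\eta$.
\end{lemma}

The next lemma is the main estimate. It says that inner products of nearby Lanczos vectors can be approximated from their band parts alone. Algorithm~\ref{alg:main} uses the case $R(t)=1-4t/3$.

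\begin{lemma}\label{lem:oracle}
Consider a Lanczos sequence with $m=N$ and $\eta\Lambda\le1/2$. Then $\beta_j\ge1/\Lambda$ for $1\le j\le N$.

Moreover, let $R(t)=1+\sum_{i=s}^Jr_it^i$ with $1\le s\le J$, and put $C_R=\sum_i i|r_i|$. Let $\tilde\g_0=\g_0,\tilde\g_1,\dots,\tilde\g_N$ be any vectors satisfying the band part of \eqref{eq:lanczos} with errors of norm at most $\epsilon_1$. Then, for $0\le i,j\le N$ with $i-j<s$,
\begin{equation}\label{eq:oracle}
\bigl|\ip{R(-\vec L/\delta)\tilde\g_i}{\tilde\g_j}-1_{i=j}\bigr|
\le\max_{[1/2,1]}|R|+2C_R\,\omega\sqrt d\,\Lambda^{J-1}+8(1+C_R)\,\eta\Lambda^{J+1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: division in the band coordinates.}
For $\xi\in[-2,2]$ let $\chi_{-1}=0$, $\chi_0=1$ and $\chi_{i+1}=\xi\chi_i-\chi_{i-1}$. These are Chebyshev polynomials of the second kind at $\xi/2$, so $|\chi_i|\le i+1$. Define
\[
\boldsymbol\chi=(\chi_0,\dots,\chi_{d-1})^\T,\qquad
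(\vec L_\xi\g)_i=\sum_{j>i}\chi_{j-i-1}g_j .
\]
Then $\|\vec L_\xi\|\le d^2/2$ and $\|\boldsymbol\chi\|\le d^{3/2}$. For $\xi=0$ we have $\vec L_0=\vec L$ and $\|\boldsymbol\chi\|\le\sqrt d$. If the last entry of $\vec y$ is zero, the recurrence for $\chi_i$ gives
\begin{equation}\label{eq:division}
\vec L_\xi(\vec X-\xi\vec I)\vec y=\vec y,\qquad
\boldsymbol\chi^\T(\vec X-\xi\vec I)\vec y=0 .
\end{equation}
Also $\vec L_\xi\e_0=\vec 0$ and $\boldsymbol\chi^\T\e_0=1$.

\emph{Step 2: division in the Lanczos coordinates.}
Let $\vec T$ be the symmetric tridiagonal matrix of order $N+1$ with entries $\alpha_j$ and $\beta_j$, where $\alpha_N=0$. Let $x=2+\delta\xi$. The vectors $\e_0$ and $(\vec T-x\vec I)\e_j$, $0\le j<N$, are the columns of an upper triangular matrix with diagonal $1,\beta_1,\dots,\beta_N$. Expanding the identity in this basis gives
\begin{equation}\label{eq:K}
\vec I=\e_0\boldsymbol\psi^\T+(\vec T-x\vec I)\K ,
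\end{equation}
where $\K=\K(x)$ is strictly upper triangular and $K_{j-1,j}=1/\beta_j$.

Let $\V=[\vec v_0,\dots,\vec v_N]$, and append a zero column to $\vec F'$. The last row of $\K$ is zero, so Lemma~\ref{lem:model} and \eqref{eq:K} give
\begin{equation}\label{eq:key}
(\Ah-x\vec I)\V\K=\V+\vec F'\K-\q_0\boldsymbol\psi^\T .
\end{equation}
We use superscripts $A$ and $D$ for the rows, in all copies, on which $\vec A$ and $\vec D$ act. The last band coordinate of $\V$ vanishes in every copy, and $\g_0=\rho\,\e_0$ with $|\rho|\ge0.99$. Apply \eqref{eq:division} to the band rows of \eqref{eq:key}, using $\boldsymbol\chi$ in copy $0$ only, and invert $\vec A-x\vec I$ in the other rows. This yields
\begin{align}
\V^D\K&=\delta^{-1}\vec L_\xi(\V+\vec F'\K)^D,\label{eq:Dblock}\\
\|\boldsymbol\psi\|&\le\|\boldsymbol\chi\|\,(1+\eta\|\K\|)/|\rho|,\label{eq:psi}\\
\V^A\K&=(\vec A-x\vec I)^{-1}\bigl((\V+\vec F'\K)^A-\vec u_0\boldsymbol\psi^\T\bigr).\label{eq:Ablock}
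\end{align}
Now $\|\K\|=\|\V\K\|$, $\|(\vec A-x\vec I)^{-1}\|\le2$, and $\|\vec u_0\|\|\boldsymbol\chi\|/|\rho|\le d/32$. Hence
\[
\|\K\|\le\Bigl(\frac{d^2}{2\delta}+2+\frac d{16}\Bigr)(1+\eta\|\K\|)\le\frac\Lambda2(1+\eta\|\K\|).
\]
It follows that $\|\K(x)\|\le\Lambda$ for every $x$ in the band. In particular $\beta_j\ge1/\Lambda$.

\emph{Step 3: the band parts are forward stable.}
Let $\boldsymbol\Xi=\V^D-[\tilde\g_0,\dots,\tilde\g_N]$. Then $\boldsymbol\Xi\e_0=\vec 0$. Let $\vec F''$ be $\vec D\boldsymbol\Xi-\boldsymbol\Xi\vec T$ with its last column set to zero, so that $\|\vec F''\|_F\le2\eta$. If $\vec y$ is an eigenvector of $\vec D$ in one of the copies, with eigenvalue $x$, then \eqref{eq:K} gives
\[
\vec y^\T\boldsymbol\Xi=\vec y^\T\boldsymbol\Xi(\vec T-x\vec I)\K(x)=-\vec y^\T\vec F''\K(x).
\]
Summing squares over an orthonormal basis of such eigenvectors shows that
\begin{equation}\label{eq:Xi}
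\|\boldsymbol\Xi\|\le2\eta\Lambda\le1 .
\end{equation}

\emph{Step 4: the estimate.}
Take $x=2$, so that $\|(\vec A-2\vec I)^{-1}\|\le1$. By \eqref{eq:Dblock}--\eqref{eq:Ablock},
\[
\|\V^A\K-(\vec A-2\vec I)^{-1}\V^A\|\le2\omega\sqrt d+\eta\Lambda,\qquad
\|\V^D\K-\delta^{-1}\vec L\V^D\|\le\eta\Lambda^2 .
\]
Both $\K$ and $\vec L/\delta$ have norm at most $\Lambda$. By telescoping, the corresponding bounds for $i$th powers are larger by a factor of at most $i\Lambda^{i-1}$. Therefore
\begin{align*}
\|\V^AR(-\K)-R((2\vec I-\vec A)^{-1})\V^A\|&\le C_R\Lambda^{J-1}(2\omega\sqrt d+\eta\Lambda),\\
\|\V^DR(-\K)-R(-\vec L/\delta)\V^D\|&\le C_R\,\eta\Lambda^{J+1}.
\end{align*}
Since $\K$ is strictly upper triangular and $i-j<s$,
\[
1_{i=j}=\e_j^\T R(-\K)\e_i
=\ip{\V^AR(-\K)\e_i}{\vec v_j^A}+\ip{\V^DR(-\K)\e_i}{\vec v_j^D}.
\]
Insert the two preceding estimates. The eigenvalues of $(2\vec I-\vec A)^{-1}$ lie in $[1/2,1]$, so the main part of the first term is at most $\max_{[1/2,1]}|R|$ in magnitude. The main part of the second term is $\ip{R(-\vec L/\delta)\vec v_i^D}{\vec v_j^D}$. By \eqref{eq:Xi}, replacing $\vec v_i^D,\vec v_j^D$ by $\tilde\g_i,\tilde\g_j$ changes it by at most $3(1+C_R)\Lambda^J\cdot2\eta\Lambda$. Adding the errors gives \eqref{eq:oracle}.
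\end{proof}

\subsection{The Lanczos recurrence}

\begin{theorem}\label{thm:local}
Suppose $\delta\le1/8$ and $N^6\epsilon\le c\,\delta^2$. Then lines \ref{line:first}--\ref{line:last} of Algorithm~\ref{alg:main} do not break down. For $0\le k<N$ the computed quantities satisfy $|\alpha_k|\le3$, $0<\beta_{k+1}\le3$, $|\sigma_k|\le\frac34\beta_{k+1}$, and
\begin{equation}\label{eq:local}
\|\vec f_k\|\le C\epsilon,\qquad
|\ip{\q_k}{\q_{k+1}}|\le C\epsilon,\qquad
\bigl|\|\q_{k+1}\|^2-1\bigr|\le C\epsilon .
\end{equation}
\end{theorem}

The width $\delta$ appears in the hypothesis but not in \eqref{eq:local}. The rounding errors in the prediction may be far larger than $\epsilon$, but they affect only the rate at which older errors decay.

\begin{proof}
Define the gaps $\Delta_k=\vec w_k-\Ah\q_k$ and $\vartheta_k=\|\q_k\|^2-1$. We prove the claims by induction, together with
\begin{equation}\label{eq:induction}
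\|\Delta_k\|\le C_1\epsilon,\qquad|\vartheta_k|\le C_1\epsilon .
\end{equation}
The absolute constant $C_1$ is fixed below, then $C$, and finally $c$. We write $O_1(\cdot)$ when the implied constant may depend on $C_1$ and $C$. For $k=0$, \eqref{eq:induction} holds if $C_1$ is large enough.

Suppose that iterations $0,\dots,k-1$ satisfy the claims and that \eqref{eq:induction} holds up to index $k$. The vectors $\bar\q_j=\q_j/\|\q_j\|$, $j\le k$, form a Lanczos sequence with tolerance $O_1(\epsilon)$. Let $\alpha^*,\beta^*,\q^*$ be the first step of its exact continuation. By hypothesis $\eta\Lambda^2=O_1(c)$, so Lemmas~\ref{lem:model} and~\ref{lem:oracle} apply. They give $|\alpha^*|,\beta^*\le9/4+\eta$ and $\beta^*\ge1/\Lambda$. In particular,
\begin{equation}\label{eq:small}
\Lambda\epsilon\le\Lambda^2\epsilon\,\beta^*=O(c)\,\beta^* .
\end{equation}

Take $R(t)=1-4t/3$ and $s=J=1$. The right side of \eqref{eq:oracle} is at most $\frac13+\frac1{24}+O_1(c)\le\frac25$. For the band parts $\bar\g_k$ and $\g^*$, and $\bar{\vec h}=R(-\vec L/\delta)\bar\g_k$, this means that
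\[
\ip{\bar{\vec h}}{\bar\g_k}\ge\tfrac35,\qquad|\ip{\bar{\vec h}}{\g^*}|\le\tfrac25 .
\]
By \eqref{eq:predictor}, the prediction evaluated exactly from $\bar\q_k$ and $\bar\q_{k-1}$ is within $\frac23\beta^*$ of $\alpha^*$.

The computed value $\vec y$ of $\vec L\g_k$ is the exact value for an input perturbed by $O(\epsilon)\|\vec y\|$. Since $\|\vec L\|\le d$, its error is $O(d^2\epsilon)$. Thus $\|\vec h_k\|=O(\Lambda)$ and $\|\vec h_k-\bar{\vec h}\|=O_1(\Lambda\epsilon)$. So rounding and normalization change the numerator and denominator of the prediction by $O_1(\Lambda\epsilon)$. The denominator stays above $1/2$, and \eqref{eq:small} gives
\[
|\alpha_k'-\alpha^*|\le\bigl(\tfrac23+O_1(c)\bigr)\beta^* .
\]
By \eqref{eq:induction},
\[
\vec t_k=(\alpha^*-\alpha_k')\bar\q_k+\beta^*\q^*+O_1(\epsilon),
\]
where $\bar\q_k$ and $\q^*$ are orthonormal. Using \eqref{eq:small} again, we find $\sigma_k=\alpha^*-\alpha_k'+O_1(c)\beta^*$, and the computed argument of the square root is $(1+O_1(c))(\beta^*)^2$. For small $c$ there is no breakdown, and
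\[
|\sigma_k|\le\tfrac34\beta_{k+1},\quad\|\vec t_k\|\le2\beta_{k+1},\quad
|\alpha_k|,\beta_{k+1}\le3,\quad|\alpha_k'|,\|\q_k\|,\|\vec w_k\|\le4 .
\]

These bounds do not involve $C_1$. They show that the rounding errors in $\vec z_k$, $\sigma_k$, $\beta_{k+1}\q_{k+1}$ and $\beta_{k+1}\vec w_{k+1}$ are $O(\epsilon\beta_{k+1})$, and that $\beta_{k+1}^2=\|\vec t_k\|^2-\sigma_k^2+O(\epsilon\beta_{k+1}^2)$. With $\varrho=\sigma_k/\beta_{k+1}$, substitution into the recurrences gives
\begin{align*}
\Delta_{k+1}&=-\varrho\,\Delta_k+O(\epsilon),&
\vartheta_{k+1}&=\varrho^2\vartheta_k+O(\epsilon),\\
\vec f_k&=-\Delta_k+O(\epsilon),&
\ip{\q_k}{\q_{k+1}}&=-\varrho\,\vartheta_k+O(\epsilon).
\end{align*}
Let $C_0$ bound these four absolute constants, and take $C_1\ge4C_0$ and $C=C_0+C_1$. Since $|\varrho|\le3/4$, both \eqref{eq:local} and the next case of \eqref{eq:induction} follow.
\end{proof}

\subsection{Rate of convergence and maximum attainable accuracy}

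Greenbaum's bound \cite{Greenbaum} controls finite precision CG by polynomials that are small on tiny intervals around the eigenvalues. To use it here we must also make the polynomial small on the band. Each factor $1-x/2$ gains roughly a factor $\delta$ there, and does no harm on the spectrum of $\vec A$. Below, $\operatorname{cap}E$ is the logarithmic capacity of $E$, which for an interval is a quarter of its length.

\begin{theorem}\label{thm:conv}
Assume the hypotheses of Theorem~\ref{thm:local} and $N^{3/2}\kappa\epsilon\le c$. Let $E\subset(0,2]$ be a compact set containing all points within $CN^{3/2}\epsilon$ of the eigenvalues of $\vec A$. Let $p$ be a polynomial of degree $m\ge1$ with $p(0)=1$ and $|p|\le\tau$ on $E$. Then Algorithm~\ref{alg:main} does not break down, and for
\begin{equation}\label{eq:delay}
m+\left\lceil\frac{m\log(3/\operatorname{cap}E)+\log(1/\omega)}{\log(1/(2\delta))}\right\rceil\le k\le N
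\end{equation}
the computed iterate satisfies
\begin{equation}\label{eq:residual}
\|\vec b-\vec A\vec x_k\|\le C\sqrt\kappa\,\tau+CN^2\epsilon\,\|\vec x_*\| .
\end{equation}
\end{theorem}

For example, take $\delta=\epsilon^{1/4}$, which allows $N$ up to a multiple of $\epsilon^{-1/12}$. If $\operatorname{cap}E$ is bounded below, then the left side of \eqref{eq:delay} is
\[
m\Bigl(1+O\Bigl(\frac1{\log(1/\epsilon)}\Bigr)\Bigr)+O(1).
\]
This covers the Chebyshev bound with its leading constant. It also covers the faster rates for a spectrum with gaps, or with a bulk of fixed width and some outliers.

\begin{proof}
\emph{The iterates.}
Each computed pivot has the form
\[
\mu_j=\bigl(\alpha_j-(1+O(\epsilon))\beta_j^2/\mu_{j-1}\bigr)(1+O(\epsilon)).
\]
Move the outer factor into the formula for the next pivot. Then $\mu_j$ and $l_j$ are, up to relative errors $O(\epsilon)$, the exact pivots and multipliers for coefficients $\alpha_j$ and $\beta_j(1+O(\epsilon))$. We use these perturbed coefficients from now on. By Theorem~\ref{thm:local}, they and the normalized vectors form a Lanczos sequence with tolerance $O(\epsilon)$, so $\eta=O(N^{3/2}\epsilon)$. By Lemma~\ref{lem:model}, the leading block $\vec T_k$ of order $k$ of the tridiagonal matrix is within $\eta$ of a compression of $\Ah$. Its eigenvalues are therefore at least $1/(2\kappa)$. Applying this to each leading block in turn shows that all pivots are positive.

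Let $\vec y=\vec T_k^{-1}\e_0$. Without further rounding, the recurrences would give $\vec x_k=\omega^{-1}\sum_{j<k}y_j\vec u_j$. When they are unrolled, all terms in the coefficient of $\vec u_j$ have the sign $(-1)^j$. In each entry, rounding multiplies each term by $1+O(N\epsilon)$. Moreover,
\[
\vec A\sum_{j<k}y_j\vec u_j=\vec u_0+\beta_ky_{k-1}\vec u_k+\sum_{j<k}y_j\vec f_j^A .
\]
Consequently,
\begin{equation}\label{eq:split}
\|\vec b-\vec A\vec x_k\|\le\frac{2\beta_k|y_{k-1}|}{\omega}+C\epsilon
+\frac1\omega\sum_{j<k}|y_j|\bigl(\|\vec f_j^A\|+CN\epsilon\|\vec u_j\|\bigr).
\end{equation}

\emph{The updated residual.}
Let $\V$ now consist of $\vec v_0,\dots,\vec v_{N-1}$, and let $\vec F'$ have its original $N$ columns. The matrix $\V^\T\vec F'=\V^\T\Ah\V-\vec T_N$ is symmetric, and hence so is
\[
\vec B=\Ah-\vec F'\V^\T-\V\vec F'^\T+\V(\V^\T\vec F')\V^\T .
\]
We have $\|\vec B-\Ah\|\le3\eta$ and $\vec B\V=\Ah\V-\vec F'$. So the $\vec v_j$ are exact Lanczos vectors of $\vec B$. For small $c$, the eigenvalues of $\vec B$ lie in $[1/(2\kappa),3]$. Exact CG for the matrix $\vec B$ and right-hand side $\vec v_0$ has $k$th iterate $\sum y_j\vec v_j$ and residual norm $\beta_k|y_{k-1}|$. By the optimality of CG,
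\[
\beta_k|y_{k-1}|\le\sqrt{6\kappa}\,\|\tilde p(\vec B)\vec v_0\|,\qquad
\tilde p(x)=p(x)(1-x/2)^{k-m}.
\]

Each eigenvalue of $\vec B$ is within $3\eta$ of an eigenvalue of $\vec A$ or of $\vec D$. Let $\boldsymbol\Pi$ be the spectral projector for the first group. This group lies in $E$, where $|\tilde p|\le\tau$, and it is at distance at least $1/2$ from the band. By the $\sin\Theta$ theorem \cite{DK}, the restriction of $\boldsymbol\Pi$ to the band coordinates has norm at most $6\eta$. Hence
\begin{equation}\label{eq:weight}
\|\boldsymbol\Pi\vec v_0\|\le1.1\,\omega+6\eta\le2\omega .
\end{equation}
For $x$ in the second group we have $|1-x/2|\le2\delta$. The Bernstein--Walsh inequality \cite[Theorem 5.5.7]{Ransford} states that $|p(x)|\le\tau e^{mG(x)}$, where $G(x)$ is the average of $\log(|x-t|/\operatorname{cap}E)$ over $t$ in the equilibrium measure of $E$. Thus $|p(x)|\le\tau(3/\operatorname{cap}E)^m$, and \eqref{eq:delay} gives $|\tilde p(x)|\le\omega\tau$. Altogether $\|\tilde p(\vec B)\vec v_0\|\le3\omega\tau$, so the first term of \eqref{eq:split} is $O(\sqrt\kappa\,\tau)$.

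\emph{The residual gap.}
The norms of exact CG iterates started from zero increase \cite{Steihaug}. Since $\|\vec x_*\|\ge1$ and $\kappa\epsilon\le c$,
\[
\|\vec y\|\le\|\vec B^{-1}\vec v_0\|\le2\|\Ah^{-1}\vec v_0\|\le C\|\vec x_*\| .
\]
We also have $\sum|y_j|\le\sqrt N\|\vec y\|$ and $1/\omega=O(\sqrt N)$. So the other terms of \eqref{eq:split} are $O(N^2\epsilon\|\vec x_*\|)$.
\end{proof}

\section{Deeper pipelines}\label{sec:deep}

We now let each reduction overlap $\ell$ consecutive products, for a fixed $\ell\ge1$. In this section \emph{all work on scalars, polynomials and band parts is assumed exact}. The amount of this work does not depend on $n$. Products with $\vec A$, and updates and inner products of vectors of length $n$, are rounded as before.

As in the deep pipelines of Cornelis, Cools and Vanroose \cite{Deep}, auxiliary vectors $\vec t_j\approx\phi_j(\Ah)\q_0$ run ahead of the Lanczos vectors. Their analysis shows that rounding errors are amplified by the inverse of the change of basis between the two families. We use the band to predict the whole polynomial $P_j$, which keeps this change of basis near the identity.

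\subsection{Predicting the Lanczos polynomials}

Let $s=2\ell+1$, $J=8s$, and
\[
R(t)=\sum_{i<s}\binom Ji t^i(1-t)^{J-i}.
\]
Then $R(t)-1$ is divisible by $t^s$. Since $R(t)$ is a binomial tail probability, Hoeffding's inequality gives $0\le R\le e^{-2s}$ on $[1/2,1]$. Define a bilinear form on polynomials by
\[
[f,\tilde f\,]=\ip{R(-\vec L/\delta)f(\vec D)\g_0}{\tilde f(\vec D)\g_0}.
\]
It can be evaluated without communication.

Let $P_i$ be the polynomials generated from $P_0=1$ by the computed coefficients. Put $\mathcal S_j=\operatorname{span}(P_{j-2\ell},\dots,P_j)$, where negative indices are omitted here and below. This space is known $\ell$ steps in advance. For $j\le2\ell$ it consists of all polynomials of degree at most $j$. For $j>2\ell$ and $k=j-\ell$ it has the basis
\[
x^iP_k\quad(0\le i\le\ell),\qquad x^iP_{k-1}\quad(0\le i<\ell).
\]
Indeed, these $2\ell+1$ polynomials lie in $\mathcal S_j$, whatever the later coefficients are, and they are independent because $P_k$ and $P_{k-1}$ are coprime.

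Start with $\phi_0=1$ and $\vec t_0=\q_0$. Iteration $j=1,\dots,N$ does the following, with $k=\max(j-\ell,0)$.
\begin{enumerate}
\item Compute $\Ah\vec t_{j-1}$. If $k\ge1$, complete the reduction begun in iteration $k$, and obtain $\alpha_{k-1}$, $\beta_k$ and $\q_k$ as described below.
\item Find $\phi_j\in\mathcal S_j$, of degree $j$ and with positive leading coefficient, such that $[\phi_j,\phi_j]=1$ and $[f,\phi_j]=0$ for all $f\in\mathcal S_j$ of lower degree.
\item Expand $x\phi_{j-1}$, and solve the corresponding vector equation for $\vec t_j$:
\begin{equation}\label{eq:deeprec}
x\phi_{j-1}=\sum_{i\le k}a_{ij}P_i+\sum_{k<i\le j}a_{ij}\phi_i,\qquad
\Ah\vec t_{j-1}=\sum_{i\le k}a_{ij}\q_i+\sum_{k<i\le j}a_{ij}\vec t_i .
\end{equation}
\item Begin one reduction for the Gram matrix of $\q_{k-2\ell},\dots,\q_k,\vec t_{k+1},\dots,\vec t_j$.
\end{enumerate}
After iteration $N$ the outstanding reductions are completed in order. We have $a_{ij}=0$ for $i<j-3\ell-2$, so the number of stored vectors is linear in $\ell$.

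To obtain $\q_k$, write $\phi_k=\sum_i\Gamma_{ik}P_i$. The polynomial $\phi_k$ is $\nu_kxP_{k-1}$ plus a known polynomial of lower degree, with $\nu_k>0$ known. Hence the $\Gamma_{ik}$ with $i\le k-2$ are known, $\Gamma_{k-1,k}-\nu_k\alpha_{k-1}$ is known, and $\Gamma_{kk}=\nu_k\beta_k$. We determine the last two entries, and thereby $\alpha_{k-1}$ and $\beta_k$, by one Gram--Schmidt step. With $\tilde{\vec t}=\vec t_k-\sum_{i\le k-2}\Gamma_{ik}\q_i$, set
\begin{equation}\label{eq:GS}
\Gamma_{k-1,k}=\frac{\ip{\q_{k-1}}{\tilde{\vec t}}}{\|\q_{k-1}\|^2},\qquad
\Gamma_{kk}=\|\tilde{\vec t}-\Gamma_{k-1,k}\q_{k-1}\|,\qquad
\q_k=\frac{\tilde{\vec t}-\Gamma_{k-1,k}\q_{k-1}}{\Gamma_{kk}} .
\end{equation}
The two scalars are evaluated from the Gram matrix of iteration $k$. For this, the vectors $\q_i$ with $k-\ell<i<k$ are eliminated through the relations $\vec t_i=\sum_r\Gamma_{ri}\q_r$. The iterates are formed by lines \ref{line:pivot}--\ref{line:x} of Algorithm~\ref{alg:main}.

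\subsection{Rounding errors}

\begin{theorem}\label{thm:deep}
Suppose $\delta\le c/N^2$, $\omega=\delta^{2J}$ and $\epsilon\le\delta^{2J+4}$. Under the arithmetic assumptions of this section, the process above does not break down, and \eqref{eq:local} holds for $0\le k<N$. If also $N^{3/2}\kappa\epsilon\le c$, then for $E$, $p$, $\tau$ and $k$ as in Theorem~\ref{thm:conv},
\[
\|\vec b-\vec A\vec x_k\|\le C\sqrt\kappa\,\tau+CN^{3/2}\kappa\epsilon .
\]
The constants depend only on $\ell$.
\end{theorem}

With $\delta=\epsilon^{1/(32\ell+20)}$ and $\operatorname{cap}E$ bounded below, the delay in \eqref{eq:delay} is of order $\ell m/\log(1/\epsilon)+\ell$.

\begin{proof}
\emph{The local bounds.}
Let $\boldsymbol\Gamma_i$ be the vector of coefficients of $\phi_i$ in the basis $P_r$. Suppose that $\q_0,\dots,\q_{k-1}$ have been formed, that they satisfy \eqref{eq:local} with constant $C_1$ and coefficients at most $3$ in magnitude, and that
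\begin{equation}\label{eq:deepind}
\|\boldsymbol\Gamma_i-\e_i\|_1\le\tfrac14,\qquad
\vec t_i=\sum_r\Gamma_{ri}\q_r+O(\epsilon)\qquad(i<k).
\end{equation}
This holds for $k=1$. As before, only constants in $O_1(\cdot)$ may depend on $C_1$, and $c$ is chosen last.

Normalize the vectors and take the exact continuation, marking quantities that depend on it with a star. We have $\Lambda\le\delta^{-2}$, so the last two terms of \eqref{eq:oracle} are $O_1(\delta)$. Apply Lemma~\ref{lem:oracle} with $\tilde\g_i=P_i^*(\vec D)\g_0/\|\q_0\|$. For small $c$, the matrix $\vec M$ of the form $[\cdot,\cdot]$ on any $s$ or fewer consecutive $P_i^*$ is entrywise within $1/(20s)$ of the identity. For $j\le\min(k-1+\ell,N)$, the conditions in step 2 therefore have a unique solution. Its coefficient vector is
\[
\boldsymbol\Gamma_j^*=\frac{\vec M^{-1}\e_j}{(\e_j^\T\vec M^{-1}\e_j)^{1/2}},
\]
where $\vec M$ is indexed by $j-2\ell,\dots,j$. So $\phi_j$ and $\vec t_j$ are well defined for these $j$. Since $\|\vec M^{-1}\e_j-\e_j\|_1\le1/19$, we also have $\|\boldsymbol\Gamma_k^*-\e_k\|_1\le1/8$.

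Consider \eqref{eq:deeprec} for $j=k$. The basis used there differs from the $P_i^*$ by a matrix within $1/4$ of the identity in the $1$-norm. Hence $\sum_i|a_{ik}|=O(1)$. Comparing leading coefficients gives
\[
a_{kk}=\beta_k^*\,\Gamma_{k-1,k-1}/\Gamma_{kk}^*\ge1/(2\Lambda).
\]
The vector equation in \eqref{eq:deeprec} holds with error $O(\epsilon)$. Substitute \eqref{eq:deepind} and the three-term recurrences, and use the polynomial identity in \eqref{eq:deeprec}. Dividing by $a_{kk}$ gives
\[
\vec t_k=\sum_{i<k}\Gamma_{ik}^*\q_i+\Gamma_{kk}^*\q_k^*+O_1(\Lambda\epsilon).
\]
By \eqref{eq:deepind}, the inner products in \eqref{eq:GS} are recovered from the Gram matrix with error $O(\epsilon)$. Also $\Gamma_{ik}=\Gamma_{ik}^*$ for $i\le k-2$. Therefore $\boldsymbol\Gamma_k=\boldsymbol\Gamma_k^*+O_1(\Lambda\epsilon)$, and in particular $\Gamma_{kk}\ge3/4$. Now \eqref{eq:GS} gives \eqref{eq:deepind} for $i=k$, and shows that $\|\q_k\|^2-1$ and $\ip{\q_{k-1}}{\q_k}$ are $O(\epsilon)$. Since $\nu_k=\Gamma_{kk}^*/\beta_k^*\ge1/4$, the coefficients $\alpha_{k-1}$ and $\beta_k$ are within $O_1(\Lambda\epsilon)$ of the starred ones. So they are at most $3$ in magnitude.

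Repeat the substitution in \eqref{eq:deeprec}, this time with the actual $\q_k$, $\alpha_{k-1}$ and $\beta_k$. The result is
\begin{equation}\label{eq:deepf}
\sum_{i<k}\Gamma_{i,k-1}\vec f_i=O(\epsilon).
\end{equation}
By \eqref{eq:deepind}, $\|\vec f_{k-1}\|\le\frac13C_1\epsilon+O(\epsilon)$. This closes the induction when $C_1$ is large enough.

\emph{The residual.}
The proof of Theorem~\ref{thm:conv} applies unchanged to \eqref{eq:split} and its first term. The sum in \eqref{eq:split} needs more care, because $\omega$ is now very small.

Let $m_j=\max_{i\le j}\|\vec u_i\|$. Rounding errors in the first $n$ entries are relative to the sizes of those entries. The only term of \eqref{eq:deeprec} that involves $\vec u_k$ is $a_{kk}\vec t_k^A$, and that equation shows it is $O(m_{k-1})$. So the first $n$ entries of the right side of \eqref{eq:deepf} are $O(\epsilon m_{k-1})$, and the same induction gives $\|\vec f_j^A\|=O(\epsilon m_j)$. The three-term recurrence then gives $\beta_{j+1}m_{j+1}\le8m_j$. Hence
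\[
m_j\le2,\qquad m_j\le\frac{2\omega\,8^j}{\beta_1\cdots\beta_j}.
\]

Let $j_0=\lceil\log(1/\omega)/\log(1/(2\delta))\rceil$. Then $j_0\le4J$, and $j_0<k$ by \eqref{eq:delay}. Define the polynomial $\Psi$ by $1-x\Psi(x)=(1-x/2)^{j_0}$, so that
\[
\vec y=\Psi(\vec T_k)\e_0+\vec T_k^{-1}(\vec I-\vec T_k/2)^{j_0}\e_0 .
\]
Since $\vec T_k$ is tridiagonal with bounded entries, entry $j$ of the first term is $O(\beta_1\cdots\beta_j)$, and it vanishes for $j\ge j_0$. By \eqref{eq:weight}, the second term has norm at most
\[
2\kappa\,\|(\vec I-\vec B/2)^{j_0}\vec v_0\|\le2\kappa\bigl(2\omega+(2\delta)^{j_0}\bigr)\le6\kappa\omega .
\]
Thus $\omega^{-1}\sum_j|y_j|m_j=O(\sqrt N\kappa)$, and the sum in \eqref{eq:split} is $O(N^{3/2}\kappa\epsilon)$.
\end{proof}

\section{Future work}

The restrictions on $N$ come from worst-case estimates. In double precision the condition of Theorem~\ref{thm:local} covers only short runs, and Theorem~\ref{thm:deep} should be read as an asymptotic statement. Experiments are needed to find out how narrow the band can be in practice, and when the saved product outweighs the additional iterations.

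The method applies directly to a split preconditioned matrix, provided products with that matrix satisfy our error model. We have not treated a preconditioner that is available only as $\vec M^{-1}$. We also do not know whether the band work can be made independent of the iteration number, or whether a relative delay of order $1/\log(1/\epsilon)$ is necessary.

\section{Conclusion}

Pipelined predict-and-recompute CG uses a second product to erase old rounding errors. A good enough prediction of one scalar makes those errors decay instead, and a narrow band of known eigenvalues supplies such a prediction at every step. Under the stated limits on the number of iterations, this gives a pipelined method with one product per iteration and the local error bounds of the ordinary Lanczos algorithm. When the condition number is also small enough relative to the precision, the band costs only the delay \eqref{eq:delay} in Greenbaum's bound.

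\appendix
\section{Proof of Lemma~\ref{lem:model}}\label{app:model}

We use an approximate Lax pair, in the style of Moser and Veselov \cite{MV}. Let $\vec Z$ be the cyclic shift of the $N+1$ copies, taking copy $i$ to copy $i+1$. It is orthogonal and commutes with every matrix that acts in the same way on each copy. Letting outer products act on each copy, define
\[
\vec W_j=\vec I+(\vec Z-\vec I)\q_j\q_j^\T,\qquad
\boldsymbol\Phi_j=\vec W_0\cdots\vec W_{j-1},\qquad
\vec v_j=\boldsymbol\Phi_j\q_j .
\]
The $\vec W_j$ are orthogonal, and the statement about spans is clear. For $i<j$,
\[
\ip{\vec v_i}{\vec v_j}=\ip{\vec Z^{-1}\q_i}{\vec W_{i+1}\cdots\vec W_{j-1}\q_j}=0,
\]
because the first vector lies in copy $N$ and the second in copies $0,\dots,j-i-1$.

Consider the symmetric matrices $\vec H_0=\Ah$ and
\[
\vec H_j=\Ah+\beta_j\bigl((\vec Z-\vec I)\q_j\q_{j-1}^\T+(\vec Z^{-1}-\vec I)\q_{j-1}\q_j^\T\bigr).
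\]
Split $\vec W_j^\T\vec H_j\vec W_j-\vec H_{j+1}$ into blocks using the projectors $\q_j\q_j^\T$ and $\vec P=\vec I-\q_j\q_j^\T$. The diagonal block on the range of $\vec P$ is zero. The other diagonal block is
\[
\bigl(\beta_j\ip{\q_{j-1}}{\q_j}-\beta_{j+1}\ip{\q_j}{\q_{j+1}}\bigr)(\vec Z+\vec Z^{-1}-2\vec I)\,\q_j\q_j^\T ,
\]
which has norm at most $8\epsilon_1$. The off-diagonal blocks are
\[
(\vec Z-\vec I)\vec P\bigl(\Ah\q_j-\beta_j\q_{j-1}-\beta_{j+1}\q_{j+1}\bigr)\q_j^\T=(\vec Z-\vec I)\vec P\vec f_j\q_j^\T
\]
and its transpose, which together have norm at most $2\epsilon_1$. Telescoping gives
\[
\|\Ah\boldsymbol\Phi_j-\boldsymbol\Phi_j\vec H_j\|\le10j\epsilon_1 .
\]

Finally, $\vec H_j\q_j$ is within $3\epsilon_1$ of $\beta_{j+1}\q_{j+1}+\alpha_j\q_j+\beta_j\vec Z^{-1}\q_{j-1}$. We have $\boldsymbol\Phi_j\vec Z^{-1}\q_{j-1}=\vec v_{j-1}$ and $\beta_{j+1}\|\boldsymbol\Phi_j\q_{j+1}-\vec v_{j+1}\|\le2\epsilon_1$. Column $j$ of $\vec F'$ therefore has norm at most $(10j+5)\epsilon_1$, and $\|\vec F'\|_F\le\eta$. Taking inner products of this column with $\vec v_j$ and $\vec v_{j+1}$ gives the bounds on the coefficients. \qed

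\begin{thebibliography}{99}\small

\bibitem{BCM} T.~Bake, E.~Carson, and Y.~Ma, \emph{Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm}, arXiv:2510.11379.

\bibitem{Chen26} T.~Chen, \emph{A simple stability analysis of the Lanczos algorithm in finite precision arithmetic}, arXiv:2608.21268.

\bibitem{CC} T.~Chen and E.~C. Carson, \emph{Predict-and-recompute conjugate gradient variants}, SIAM J. Sci. Comput., 42 (2020); arXiv:1905.01549.

\bibitem{CCV} S.~Cools, J.~Cornelis, and W.~Vanroose, \emph{Numerically stable recurrence relations for the communication hiding pipelined conjugate gradient method}, IEEE Trans. Parallel Distrib. Syst., 30 (2019), pp.~2507--2522.

\bibitem{CYAGV} S.~Cools, E.~F. Yetkin, E.~Agullo, L.~Giraud, and W.~Vanroose, \emph{Analyzing the effect of local rounding error propagation on the maximal attainable accuracy of the pipelined conjugate gradient method}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~426--450.

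\bibitem{Deep} J.~Cornelis, S.~Cools, and W.~Vanroose, \emph{The communication-hiding conjugate gradient method with deep pipelines}, preprint, 2019.

\bibitem{DK} C.~Davis and W.~M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

\bibitem{GAMV} P.~Ghysels, T.~J. Ashby, K.~Meerbergen, and W.~Vanroose, \emph{Hiding global communication latency in the GMRES algorithm on massively parallel machines}, SIAM J. Sci. Comput., 35 (2013), pp.~C48--C71.

\bibitem{GV} P.~Ghysels and W.~Vanroose, \emph{Hiding global synchronization latency in the preconditioned conjugate gradient algorithm}, Parallel Comput., 40 (2014), pp.~224--238.

\bibitem{Greenbaum} A.~Greenbaum, \emph{Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra Appl., 113 (1989), pp.~7--63.

\bibitem{GLC} A.~Greenbaum, H.~Liu, and T.~Chen, \emph{On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic}, arXiv:1905.05874.

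\bibitem{HRT} V.~Hern\'andez, J.~E. Rom\'an, and A.~Tom\'as, \emph{Parallel Arnoldi eigensolvers with enhanced scalability via global communications rearrangement}, Parallel Comput., 33 (2007), pp.~521--540.

\bibitem{HS} M.~R. Hestenes and E.~Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards, 49 (1952), pp.~409--436.

\bibitem{Meurant} G.~Meurant, \emph{Multitasking the conjugate gradient method on the CRAY X-MP/48}, Parallel Comput., 5 (1987), pp.~267--280.

\bibitem{MV} J.~Moser and A.~P. Veselov, \emph{Discrete versions of some classical integrable systems and factorization of matrix polynomials}, Comm. Math. Phys., 139 (1991), pp.~217--243.

\bibitem{Paige76} C.~C. Paige, \emph{Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix}, J. Inst. Math. Appl., 18 (1976), pp.~341--349.

\bibitem{Paige09} C.~C. Paige, \emph{A useful form of unitary matrix obtained from any sequence of unit 2-norm $n$-vectors}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~565--583.

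\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Remling} C.~Remling, \emph{The absolutely continuous spectrum of Jacobi matrices}, Ann. of Math., 174 (2011), pp.~125--171.

\bibitem{Saad} Y.~Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, 2003.

\bibitem{Steihaug} T.~Steihaug, \emph{The conjugate gradient method and trust regions in large scale optimization}, SIAM J. Numer. Anal., 20 (1983), pp.~626--637.

\end{thebibliography}
\end{document}
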